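\documentclass[a4paper,11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\jx}{\langle x\rangle}

\title{A Short Derivation of the Fisher Information Matrix\\ of Stable Distributions near the Normal Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matsui (2005) described the $4\times4$ Fisher information matrix of the stable family as the
characteristic exponent $\alpha$ tends to $2$ with the skewness $\beta\in(-1,1)$ fixed. This extended a
result of Nagaev and Shkol'nik (1988) for symmetric laws. We give a short, self-contained proof, which
uses one estimate of the inversion integral and dominated convergence. Nine of the ten distinct entries
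are obtained as stated or in a sharper form. The tenth needs a correction: $I_{\mu\alpha}$ tends to
$-\pi\beta/4$, and not to $0$, in the parameterization of that paper. If the mean is taken as the
location parameter, all ten original assertions hold unchanged.
\end{abstract}

\begin{center}\small
\textbf{Keywords}\\
Stable distributions, Fisher information, Gaussian limit, inversion formula.
\end{center}

\section{Notation and preliminary remarks}

The normal distribution lies on the boundary $\alpha=2$ of the stable family, and likelihood inference
is not regular there. The divergence of the information $I_{\alpha\alpha}$ as $\alpha\uparrow2$ goes back
to DuMouchel (1975, 1983). Nagaev and Shkol'nik (1988) found its rate for symmetric laws. Matsui (2005,
Theorem 4.1) carried their method over to skewed laws and to the whole matrix, and we know of no other
proof of that theorem. The method is a Laplace-type analysis of Zolotarev's integral representation of
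the density. It takes four lemmas on the integrand and a division of the integral into six ranges, first
for the density and then for its derivative. The derivatives in $\alpha$ and $\beta$ are computed
separately, and the information integrals are then divided into as many as five ranges.

Here all the estimates of the density come from one fact: the remainder after the first term of the
usual tail expansion is smooth in the parameters up to $\alpha=2$ (Lemma \ref{lem:R}). At $\alpha=2$ the
first term vanishes, so that the remainder equals the normal density. The Gaussian part of the density
therefore appears without any computation.

The tools are not new. Rotating the path in the inversion integral is the classical way to obtain tail
expansions (P\'olya (1923), Bergstr\"om (1952)). Matsui (2005, Section 3), following Nagaev and Shkol'nik,
uses it for the derivatives in $\alpha$ and $\beta$. Matsui (2019, Remark 2.2) suggests treating all
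parameter derivatives through the inversion formula when $\alpha<2$. The closest argument to ours is
Proposition 2.1 of Coulon and Roquejoffre (2012), in a paper on the Fisher--KPP equation. They write the
symmetric density as a Gaussian-type term plus a power term, with an error
$O((2-\alpha)|x|^{-1-2\alpha})$, by rotating the path and applying the mean value theorem in $\alpha$.
Our formula \eqref{eq:f} rests on the same idea. See also Liu, Ren and Wu (2026) for heat kernel
estimates in this limit. What we add is a form of the estimate that covers skewness and all four scores
at once, and a short evaluation of the matrix in $2\times2$ blocks. None of the cited results is used in
the proofs.

As in Matsui (2005), we work in the (M) parameterization of Zolotarev (1986). Only $7/4\le\alpha\le2$
will be needed. Put
\[
\Delta=2-\alpha,\qquad \zeta=-\beta\tan\frac{\pi\alpha}{2}=\beta\tan\frac{\pi\Delta}{2}.
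\]
The standard density $f=f(x;\alpha,\beta)$, $|\beta|\le1$, has the characteristic function
\[
\Phi(t)=\exp\{i\zeta t-(1+i\zeta\sgn t)|t|^\alpha\},
\]
and the density with parameters $\theta=(\mu,\sigma,\alpha,\beta)$ is
$\sigma^{-1}f((x-\mu)/\sigma;\alpha,\beta)$. A prime denotes the derivative in $x$. Subscripts on $f$
denote derivatives in the parameters, taken at $(\mu,\sigma)=(0,1)$. Thus
\begin{equation}\label{eq:def}
f_\mu=-f',\qquad f_\sigma=-f-xf',\qquad
I_{ij}=I_{\theta_i\theta_j}=\int\frac{f_{\theta_i}f_{\theta_j}}{f}\,dx .
\end{equation}
Integrals without limits are over $\mathbb R$. The inversion formula reads
\begin{equation}\label{eq:inv}
f(x;\alpha,\beta)=\frac1\pi\re\int_0^\infty e^{-it(x-\zeta)}e^{-\psi(t)}\,dt,
\qquad \psi(t)=(1+i\zeta)t^\alpha .
\end{equation}
It shows that $f$ is smooth in $(x,\alpha,\beta)$ with bounded derivatives, that
$f(x;\alpha,\beta)=f(-x;\alpha,-\beta)$, and that for every $\beta$
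\[
f(x;2,\beta)=\phi(x):=\frac{1}{2\sqrt\pi}e^{-x^2/4}.
\]
We also write
\[
\jx=1+|x|,\qquad w=w(x)=\jx^{-1-\alpha}=\jx^{\Delta-3},\qquad \beta^*=\beta\sgn x ,
\]
and, for $\Delta>0$,
\[
L=\log(1/\Delta),\qquad r=2\sqrt L,\qquad\text{so that}\quad e^{-r^2/4}=\Delta .
\]
As the earlier proofs found, $|x|\approx r$ is where the power tail overtakes the Gaussian part.
The letter $C$ denotes positive constants. These and the constants in $O(\cdot)$ do not depend on
$x\neq0$ or on $\alpha$. They may depend on $\beta$ only where $\beta$ is said to be fixed.

Section 2 treats $f$, $f_\mu$ and $f_\sigma$, and Section 3 treats $f_\alpha$ and $f_\beta$. The main
theorem is stated and proved in Section 4. The Appendix proves Lemma \ref{lem:R}.

\section{The density and its derivative near the normal distribution}

The following theorem takes the place of Theorems 2.1 and 2.2 of Matsui (2005).

\begin{thm}\label{thm:density}
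We have
\begin{align}
f&=\phi+\Delta w\,\{1+\beta^*+O(\Delta+\jx^{-1/2})\},\label{eq:f}\\
f'&=\phi'+\Delta w'\,\{1+\beta^*+O(\Delta+\jx^{-1/2})\}.\label{eq:fprime}
\end{align}
If $\beta\in(-1,1)$ is fixed and $\Delta$ is small enough, then
\begin{equation}\label{eq:lower}
\phi+\Delta w\le Cf .
\end{equation}
\end{thm}

It is a consequence of the next lemma, which is proved in the Appendix.

\begin{lem}\label{lem:R}
Let $c(\alpha)=\pi^{-1}\Gamma(1+\alpha)\sin(\pi\alpha/2)$, and define $R=R(x;\alpha,\beta)$ by
\begin{equation}\label{eq:R}
f=c(\alpha)(1+\beta^*)\,w+R .
\end{equation}
Then $\partial_x^j\partial_\alpha^k\partial_\beta^lR=O(\jx^{-7/2-j})$ for $j,k,l\in\{0,1\}$.
\end{lem}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:density}}]
The function $c$ is smooth, with $c(2)=0$ and $\partial_\alpha c(2)=-1$. Hence
\begin{equation}\label{eq:c}
c(\alpha)=\Delta+O(\Delta^2),\qquad \partial_\alpha c(\alpha)=-1+O(\Delta),\qquad R(x;2,\beta)=\phi(x).
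\end{equation}
By Lemma \ref{lem:R} and the mean value theorem on $[\alpha,2]$,
\begin{equation}\label{eq:mvt}
R=\phi+O(\Delta\jx^{-7/2}),\qquad R'=\phi'+O(\Delta\jx^{-9/2}),\qquad
\partial_\beta R=O(\Delta\jx^{-7/2}).
\end{equation}
Since $w\ge\jx^{-3}$ and $|w'|\ge\jx^{-4}$, the first two relations give \eqref{eq:f} and
\eqref{eq:fprime}.

Now fix $\beta\in(-1,1)$. Choose $T$ so that the expression in braces in \eqref{eq:f} exceeds
$(1-|\beta|)/2$ for $|x|\ge T$ and small $\Delta$. This gives \eqref{eq:lower} for $|x|\ge T$. On
$|x|\le T$ the ratio $f/(\phi+\Delta w)$ tends to $1$ uniformly, again by \eqref{eq:f}.
\end{proof}

\begin{cor}\label{cor:scores}
Let $\beta\in(-1,1)$ be fixed and let $\Delta>0$ be small. Then
\begin{equation}\label{eq:musigma}
f_\mu=\frac x2\,\phi+O(\Delta w),\qquad f_\sigma=\Bigl(\frac{x^2}{2}-1\Bigr)\phi+O(\Delta w),
\end{equation}
and the location and scale scores satisfy
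\begin{equation}\label{eq:scores}
\frac{f_\mu}{f}=O(\jx),\qquad
\frac{f_\sigma}{f}=
\begin{cases}
x^2/2+O(1)&\text{if } |x|\le r,\\
O(x^2)&\text{if } r<|x|<2r,\\
O(1)&\text{if } |x|\ge 2r.
\end{cases}
\end{equation}
\end{cor}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:scores}}]
Since $w'=O(w/\jx)$, inserting \eqref{eq:f} and \eqref{eq:fprime} into \eqref{eq:def} gives
\eqref{eq:musigma}. By \eqref{eq:lower}, both $\phi/f$ and $\Delta w/f$ are bounded. Hence
$f_\mu/f=O(\jx)$ and $f_\sigma/f=x^2\phi/(2f)+O(1)$, which also settles the range $r<|x|<2r$.

If $|x|\le r$, then $\Delta\le e^{-x^2/4}\le Cf$, so that
\[
x^2(1-\phi/f)=O(x^2\Delta w/f)=O(x^2w)=O(1).
\]
If $|x|\ge2r$, then $1/\Delta\le e^{x^2/16}$, so that
\[
x^2\phi/f\le Cx^2\phi/(\Delta w)\le C\jx^5e^{-3x^2/16}=O(1).\qedhere
\]
\end{proof}

\section{Derivatives of the density in $\alpha$ and $\beta$}

We treat the two derivatives together. For $\Delta>0$ define the vectors
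\[
v=v(x)=\begin{pmatrix}-f_\alpha\\ f_\beta/\Delta\end{pmatrix},\qquad
b_\pm=\begin{pmatrix}1\pm\beta\\ \pm1\end{pmatrix}.
\]

\begin{lem}\label{lem:v}
We have
\begin{align}
|v|&\le Cw\jx^{\Delta}\le C\jx^{-5/2} &&\text{for all } x\neq0,\label{eq:vbound}\\
v&=\jx^{-3}\,b_\pm+O(\jx^{-7/2}) &&\text{for } 0<\pm x\le1/\Delta.\label{eq:vasym}
\end{align}
\end{lem}

\begin{lem}\label{lem:mean}
As $\Delta\to0$, $\displaystyle\int xv\,dx\to\frac\pi2\begin{pmatrix}\beta\\1\end{pmatrix}$.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:v}}]
Differentiating \eqref{eq:R} gives
\[
-f_\alpha=(c\log\jx-\partial_\alpha c)(1+\beta^*)\,w-\partial_\alpha R,\qquad
f_\beta=c\,w\sgn x+\partial_\beta R .
\]
By Lemma \ref{lem:R}, \eqref{eq:c} and the last relation in \eqref{eq:mvt}, it follows that for $\pm x>0$
\[
v=w\,\{b_\pm+O(\Delta+\Delta\log\jx)\}+O(\jx^{-7/2}).
\]
This implies \eqref{eq:vbound}, because $1+\Delta\log\jx\le\jx^\Delta$ and $\Delta\le1/4$. If
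$|x|\le1/\Delta$, then $\Delta\le2/\jx$. Hence $\Delta+\Delta\log\jx=O(\jx^{-1/2})$ and
$w=\jx^{-3}e^{\Delta\log\jx}=\jx^{-3}+O(\jx^{-7/2})$, which gives \eqref{eq:vasym}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:mean}}]
By \eqref{eq:f} the mean exists, and differentiating $\Phi$ at $t=0$ gives $\int xf\,dx=\zeta$. The bound
\eqref{eq:vbound} is uniform in $\alpha$ and $\beta$, so we may differentiate this identity under the
integral sign:
\[
\int xf_\alpha\,dx=\partial_\alpha\zeta=-\frac{\pi\beta}{2\cos^2(\pi\Delta/2)},\qquad
\int xf_\beta\,dx=\partial_\beta\zeta=\tan\frac{\pi\Delta}{2}.\qedhere
\]
\end{proof}

\section{The information matrix near the normal distribution}

\begin{thm}\label{thm:main}
Fix $\beta\in(-1,1)$ and let $\Delta=2-\alpha\downarrow0$. With $L=\log(1/\Delta)$, the Fisher
information matrix for $(\mu,\sigma,\alpha,\beta)$ at $\mu=0$, $\sigma=1$ is
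\[
\renewcommand{\arraystretch}{2}
I=\begin{bmatrix}
\dfrac12+o(1)&o(1)&-\dfrac{\pi\beta}{4}+o(1)&\dfrac{\pi\Delta}{4}(1+o(1))\\
\ast&2+o(1)&-\dfrac12\log L+O(1)&O(\Delta)\\
\ast&\ast&\dfrac{1+o(1)}{4\Delta L}&o\Bigl(\dfrac1L\Bigr)\\
\ast&\ast&\ast&\dfrac{\Delta(1+o(1))}{4(1-\beta^2)L}
\end{bmatrix}.
\]
\end{thm}

Six of the entries are exactly those of Theorem 4.1 of Matsui (2005). Table \ref{tbl} lists the other
four. Three of them are sharper than the earlier statements, while $I_{\mu\alpha}$ contradicts the
earlier statement when $\beta\ne0$. In Appendix F of that paper, the contributions of the two half-lines
to $I_{\mu\alpha}$ are made to cancel by treating $f_\alpha(x;2,\beta)$ as independent of $\beta$, and
hence as even in $x$. But this function has the unequal tails $-(1\pm\beta)|x|^{-3}$, as Lemma 3.1 of
either paper shows. The remark after the proof shows that the limit $0$ is correct when the location
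parameter is the mean.

\begin{table}[ht]
\caption{Entries that differ from Matsui (2005)}\label{tbl}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|cc|}\hline
&Matsui (2005)&Theorem \ref{thm:main}\\ \hline
$I_{\mu\beta}$&$O(\Delta)$&$\frac\pi4\Delta(1+o(1))$\\
$I_{\sigma\alpha}$&$-\frac12(\log L)(1+o(1))$&$-\frac12\log L+O(1)$\\
$I_{\sigma\beta}$&$o(\Delta\log L)$&$O(\Delta)$\\
$I_{\mu\alpha}$&$o(1)$&$-\frac\pi4\beta+o(1)$\\ \hline
\end{tabular}
\end{center}
\end{table}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Take $\Delta$ so small that \eqref{eq:lower} and Corollary \ref{cor:scores} hold and $2r\le1/\Delta$. By
\eqref{eq:f} and \eqref{eq:musigma}, for each $x\neq0$,
\begin{equation}\label{eq:pointwise}
f\to\phi,\qquad f_\mu/f\to x/2,\qquad f_\sigma/f\to x^2/2-1 .
\end{equation}

\medskip\noindent
\textbf{The entries $I_{\mu\mu}$, $I_{\mu\sigma}$, $I_{\sigma\sigma}$.}
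By \eqref{eq:musigma} and \eqref{eq:lower},
\[
(f_\mu^2+f_\sigma^2)/f\le C(\jx^4\phi+\Delta w)\le C\jx^{-2}.
\]
Let $Z\sim N(0,2)$. By \eqref{eq:pointwise} and dominated convergence, the three entries tend to
\[
E[(Z/2)^2]=\tfrac12,\qquad E[(Z/2)(Z^2/2-1)]=0,\qquad E[(Z^2/2-1)^2]=2 .
\]

\medskip\noindent
\textbf{The entries $I_{\mu\alpha}$, $I_{\mu\beta}$.}
By \eqref{eq:scores}, \eqref{eq:vbound} and \eqref{eq:pointwise}, the function $(f_\mu/f-x/2)\,v$ is
$O(\jx^{-3/2})$ and tends to $0$ pointwise. So its integral tends to $0$, and Lemma \ref{lem:mean} gives
\[
\begin{pmatrix}-I_{\mu\alpha}\\ I_{\mu\beta}/\Delta\end{pmatrix}
=\int\frac{f_\mu}{f}\,v\,dx=\frac12\int xv\,dx+o(1)\to\frac\pi4\begin{pmatrix}\beta\\1\end{pmatrix}.
\]

\medskip\noindent
\textbf{The entries $I_{\sigma\alpha}$, $I_{\sigma\beta}$.}
Insert \eqref{eq:scores} into $\int(f_\sigma/f)\,v\,dx$. The terms $O(1)$ contribute $O(1)$ by
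\eqref{eq:vbound}. The range $r<|x|<2r$ contributes $O(\int_r^{2r}dx/x)=O(1)$ by \eqref{eq:vasym}. Using
\eqref{eq:vasym} once more, we get
\[
\begin{pmatrix}-I_{\sigma\alpha}\\ I_{\sigma\beta}/\Delta\end{pmatrix}
=\int_{-r}^{r}\frac{x^2}{2}\,v\,dx+O(1)
=\frac{b_++b_-}{2}\int_0^r\frac{x^2\,dx}{(1+x)^3}+O(1)
=\begin{pmatrix}\log r\\0\end{pmatrix}+O(1).
\]
Finally, $\log r=\frac12\log L+\log2$.

\medskip\noindent
\textbf{The entries $I_{\alpha\alpha}$, $I_{\alpha\beta}$, $I_{\beta\beta}$.}
Since $r^2=4L$, the substitution $x=ru$ gives
\begin{equation}\label{eq:block}
4L\begin{pmatrix}\Delta I_{\alpha\alpha}&-I_{\alpha\beta}\\-I_{\alpha\beta}&I_{\beta\beta}/\Delta\end{pmatrix}
=\int G(u)\,du,\qquad G(u)=\Delta r^3\,\frac{v(ru)\,v(ru)^\top}{f(ru)} .
\end{equation}
Fix $u$ with $\pm u>0$, and note that $r^\Delta\to1$ and $r\Delta\to0$. By \eqref{eq:vasym} and
\eqref{eq:f},
\[
r^3v(ru)\to\frac{b_\pm}{|u|^3},\qquad
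\frac{r^3f(ru)}{\Delta}=\frac{r^3\Delta^{u^2-1}}{2\sqrt\pi}+\frac{1\pm\beta}{|u|^3}+o(1).
\]
The quantity $r^3\Delta^{u^2-1}$ tends to $\infty$ if $|u|<1$ and to $0$ if $|u|>1$. Therefore
\[
G(u)\to0\quad\text{if } 0<|u|<1,\qquad
G(u)\to\frac{b_\pm b_\pm^\top}{(1\pm\beta)|u|^3}\quad\text{if } \pm u>1 .
\]
A dominating function comes from \eqref{eq:lower} and \eqref{eq:vbound}. If $|u|\le1/2$, then
$\Delta^{1/4}\le Cf(ru)$, so that $|G(u)|\le Cr^3\Delta^{3/4}\le C$. If $|u|>1/2$, we use
$\Delta w\le Cf$ to get
\[
|G(u)|\le Cr^3\langle ru\rangle^{3\Delta-3}\le Cr^{3\Delta}|u|^{3\Delta-3}\le Cu^{-2}.
\]
Hence \eqref{eq:block} converges to
\[
\Bigl(\frac{b_+b_+^\top}{1+\beta}+\frac{b_-b_-^\top}{1-\beta}\Bigr)\int_1^\infty\frac{du}{u^3}
=\begin{pmatrix}1&0\\0&(1-\beta^2)^{-1}\end{pmatrix},
\]
which gives the last three entries.
\end{proof}

\noindent\textbf{Remark.}
Suppose that the mean $\mu+\sigma\zeta$ replaces $\mu$ as the location parameter. By the chain rule,
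$f_{\theta_i}$ is replaced by $f_{\theta_i}-a_if_\mu$, where
\[
a=(0,\zeta,\partial_\alpha\zeta,\partial_\beta\zeta)=\bigl(0,\,O(\Delta),\,-\tfrac\pi2\beta+o(1),\,O(\Delta)\bigr).
\]
So $I_{ij}$ is replaced by $I_{ij}-a_iI_{1j}-a_jI_{1i}+a_ia_jI_{11}$. By the first row of Theorem
\ref{thm:main}, the entry $I_{\mu\alpha}$ becomes $-\pi\beta/4+\pi\beta/4+o(1)=o(1)$. The entries
$I_{\sigma\alpha}$ and $I_{\alpha\alpha}$ change by $O(1)$, the entry $I_{\beta\beta}$ by $O(\Delta^2)$,
and the others by $O(\Delta)$. In this parameterization, therefore, all ten assertions of Theorem 4.1 of
Matsui (2005) hold as printed.

\appendix
\section{Proof of Lemma \ref{lem:R}}

The reflection $(x,\beta)\mapsto(-x,-\beta)$ allows us to assume $x>0$. For $x\le1$ the assertion holds
because the derivatives of $f$, $c$ and $w$ are bounded. Let $x\ge1$ and $y=x-\zeta$. Since
$|\zeta|\le\tan(\pi/8)<1/2$, we have $y\ge x/2$.

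In the sector $-\pi/6\le\arg t\le0$ we have $|e^{-ity}|\le1$ and $|\arg\psi(t)|\le\pi/8+\pi/3<\pi/2$. So
the integrand of \eqref{eq:inv} is at most $e^{-|t|^\alpha/C}$ in modulus there. By Cauchy's theorem we
may move the path to the ray $\Lambda=\{\arg t=-\pi/6\}$, which does not depend on the parameters. On
$\Lambda$,
\begin{equation}\label{eq:ray}
|e^{-ity-s\psi}|\le e^{-|t|y/2}\le e^{-|t|x/4},\qquad 0\le s\le1 .
\end{equation}
Now use Taylor's formula and the gamma integral,
\[
e^{-\psi}=1-\psi+\psi^2\int_0^1(1-s)e^{-s\psi}\,ds,\qquad
\int_\Lambda t^pe^{-ity}\,dt=\frac{\Gamma(1+p)\,e^{-i\pi(1+p)/2}}{y^{1+p}}\quad(p\ge0).
\]
The term $1$ has a purely imaginary integral and contributes nothing to $f$. The term $-\psi$ contributes
\[
\frac{\Gamma(1+\alpha)}{\pi y^{1+\alpha}}\Bigl(\sin\frac{\pi\alpha}{2}-\zeta\cos\frac{\pi\alpha}{2}\Bigr)
=c(\alpha)(1+\beta)\,y^{-1-\alpha}.
\]
Thus $R=c(\alpha)(1+\beta)R_1+R_2$, where
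\begin{align*}
R_1&=y^{-1-\alpha}-(1+x)^{-1-\alpha}=(1+\alpha)(1+\zeta)\int_0^1\{y+s(1+\zeta)\}^{-2-\alpha}\,ds,\\
R_2&=\frac1\pi\re\int_0^1(1-s)\int_\Lambda\psi^2e^{-ity-s\psi}\,dt\,ds .
\end{align*}

Write $D=\partial_x^j\partial_\alpha^k\partial_\beta^l$, and note that $c$ and $\zeta$ have bounded
derivatives. The expression in braces in $R_1$ lies between $x/2$ and $2x$. Since $2+\alpha\ge15/4$,
\[
DR_1=O\bigl(x^{-2-\alpha-j}(1+\log x)\bigr)=O(x^{-7/2-j}).
\]

On $\Lambda$, each of $\psi$, $\partial_\alpha\psi$, $\partial_\beta\psi$ and
$\partial_\alpha\partial_\beta\psi$ is
\[
O\bigl(|t|^\alpha(1+|\log|t||)\bigr)=O\bigl(|t|^{3/2}(1+|t|)\bigr).
\]
Every term of $D(\psi^2e^{-ity-s\psi})$ is a product of two of these functions, the factor
$(-it)^je^{-ity-s\psi}$, and at most two parameter derivatives of the exponent $-ity-s\psi$. Each of the
latter is $O((1+|t|)^3)$. By \eqref{eq:ray},
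\[
|D(\psi^2e^{-ity-s\psi})|\le C|t|^{3+j}(1+|t|)^8e^{-|t|x/4}.
\]
This bound justifies differentiation under the integral sign. Substituting $|t|=\tau/x$ and using
$x\ge1$, we obtain
\[
|DR_2|\le Cx^{-4-j}\int_0^\infty\tau^{3+j}(1+\tau)^8e^{-\tau/4}\,d\tau=O(x^{-4-j}).
\]
The estimates for $R_1$ and $R_2$ prove the lemma. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}\small
\item Bergstr\"om, H. (1952). On some expansions of stable distribution functions.
\emph{Ark. Mat.} \textbf{2}, 375--378.
\item Coulon, A.-C. and Roquejoffre, J.-M. (2012). Transition between linear and exponential propagation
in Fisher-KPP type reaction-diffusion equations. \emph{Comm. Partial Differential Equations}
\textbf{37}. arXiv:1111.0408.
\item DuMouchel, W. H. (1975). Stable distributions in statistical inference: 2. Information from stably
distributed samples. \emph{J. Amer. Statist. Assoc.} \textbf{70}, 386--393.
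\item DuMouchel, W. H. (1983). Estimating the stable index $\alpha$ in order to measure tail thickness:
a critique. \emph{Ann. Statist.} \textbf{11}, 1019--1031.
\item Liu, X., Ren, C. and Wu, M. (2026). The non-Gaussian to Gaussian transition: pointwise heat kernel
estimates and optimal convergence rates. arXiv:2603.14502.
\item Matsui, M. (2005). Fisher information matrix of general stable distributions close to the normal
distribution. arXiv:math/0502559. (All our comments refer to this version.)
\item Matsui, M. (2019). Asymptotics of maximum likelihood estimation for stable law with continuous
parameterization. arXiv:1901.09303.
\item Nagaev, A. V. and Shkol'nik, S. M. (1988). Some properties of symmetric stable distributions close
to the normal distribution. \emph{Theory Probab. Appl.} \textbf{33}, 139--144.
\item P\'olya, G. (1923). On the zeros of an integral function represented by Fourier's integral.
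\emph{Messenger of Math.} \textbf{52}, 185--188.
\item Zolotarev, V. M. (1986). \emph{One-dimensional Stable Distributions}. American Mathematical
Society, Providence.
\end{list}

\end{document}
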